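# Online Compressed Robust PCA on Arbitrary Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a stream of $d$-dimensional samples, each the sum of a vector from one unknown $r$-dimensional subspace and a $k$-sparse error. Each sample is observed through $m$ non-adaptive random linear measurements. The stream is fixed before the measurements are drawn, but we assume no incoherence, no distribution and no pattern for the errors. With $20rk\le m\le d$ Fourier measurements, a one-pass decoder almost surely returns every sample exactly, except for at most $6dr/m$ that it flags. It takes polynomial time in exact arithmetic and keeps $O(dr)$ numbers between samples. For bounded streams of known length with dense noise of known level $\sigma$, a second decoder attains error $O(\sigma)$ on unflagged samples with high probability, at polylogarithmic extra cost. If computation is unlimited and $r+k<d$, then $r+k+1$ real measurements per sample are necessary and sufficient for losing only finitely many samples. Over large finite fields, where the first decoder also works, the low-noise LPN assumption implies that the product $rk$ is nearly optimal for polynomial time.**

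## I. Introduction

Robust principal component analysis (RPCA) models a data matrix as $X=L+E$, with $L$ of low rank and $E$ sparse [2]. When the columns of $X$ are video frames or similar large objects, it is costly both to store the matrix and to transmit it. Online methods [8], [17] address the first cost and compressive methods [24], [27] the second.

Pan, Feng, Chen and Yang [20] asked for both savings at once. In their setting each sample is compressed separately, and the receiver works in one pass with memory of order $dr$. Their recovery theorem appeals to compressive principal component pursuit [27]. The operator in that result mixes all entries of the matrix, so it does not cover samples compressed one at a time.

The efficient methods that do have recovery guarantees restrict the data. The result of [27] needs an incoherent $L$ and errors with random locations and signs. Tanner and Vary [24] need incoherence even to recover the sum $L+E$, and they also measure the whole matrix. Guarantees for recursive methods [16], [17] use a dense subspace, random coefficients and an initial estimate. Column-wise sensing of a low-rank matrix [18] assumes incoherent coefficients and has no gross errors. A stream need not satisfy any of these conditions. A new direction may appear after a long delay, or the errors may keep hitting the same coordinates.

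In this work we show that none of these conditions is needed for compression. We recover the samples of *every* low-rank plus sparse stream, apart from a bounded number that the decoder flags. To our knowledge, no earlier polynomial-time method does this from non-adaptive column-wise measurements, even in batch mode.

First, $O(rk)$ Fourier coefficients per sample suffice for exact recovery, and the number of flagged samples is $O(dr/m)$ however long the stream is. Second, with different sketches and polylogarithmic overhead, the result holds for bounded noisy streams, with error a constant multiple of the noise level. Third, we locate the limits of the problem. The information threshold is exactly $r+k+1$ measurements. Over large finite fields, a cryptographic assumption places the computational threshold near $rk$. We do not prove a matching computational bound over the reals.

These results recover the sum $\ell_t+e_t$, since its two parts are not identifiable on an arbitrary stream. Corollary 1 recovers the low-rank part under the usual identifiability conditions.

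Several ideas come from earlier work.

- Counting the abstentions of a learner that never errs is the framework of [14]. Giving up a few columns in place of incoherence appears in matrix completion [12].
- Column selection for fully observed matrices with sparse errors loses a factor polynomial in $r$ in the sparsity [1]. Adaptive completion [13] selects columns and then reads them in full, which our decoder cannot do.
- Combining fixed and changing measurements is common in dynamic MRI [15].
- Our exact decoder uses error-locating polynomials in the manner of [21], and the rank condenser of [9]. The noisy decoder draws on online ridge leverage scores [5] and uniform row sampling [4].
- Thresholds of the form "dimension plus one" are known for completing generic matrices [22], and for identifying a signal set from all of its measurements [23].

The main new step is to select $O(r)$ corrupted samples that explain all the others, and to find the explanations from sketches alone. The selected samples are never observed in full. Once the explanations are known, learning those samples is a linear problem.

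## II. Problem Formulation

### A. Notations

Let $\mathbb F$ be a field, and let $\Sigma_k$ be the set of vectors in $\mathbb F^d$ with at most $k$ nonzero entries. Coordinates are numbered $0,\dots,d-1$, and $r,k\ge1$. For real vectors, $\|\cdot\|$ and $\operatorname{dist}$ are Euclidean. The letters $C,C_1,c_0$ denote positive absolute constants.

**Definition 1.** *A sequence $x_1,x_2,\dots\in\mathbb F^d$ is an $(r,k)$-stream if there is a subspace $\mathcal U$ of dimension at most $r$ such that $x_t\in\mathcal U+\Sigma_k$ for every $t$.*

### B. Online Compressed Robust PCA on Arbitrary Streams

A *scheme* consists of random matrices $A_1,A_2,\dots$ with at most $m$ rows, and a decoder. The stream is fixed before the matrices are drawn, and the sensor receives no feedback. At time $t$ the decoder sees $A_t$ and $y_t=A_tx_t$. It must then output either an estimate $\hat x_t$ or the flag $\bot$. A flagged sample is called *missed*. As in [20], we treat the compression operators as given and do not count them in the memory.

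The operator has to change with time. If every $A_t$ equals $A$ and $Au=0$, the streams $0,0,\dots$ and $u,u,\dots$ cannot be distinguished. Both of our efficient schemes therefore split $A_t$ into an *anchor*, drawn once, and a *probe*, drawn afresh for each sample. The decoder also maintains a *dictionary*. This is a short list of past samples, of which it stores only the anchor measurements.

**Exact data.** Fix a nonzero $\omega\in\mathbb F$ with $1,\omega,\dots,\omega^{d-1}$ distinct. Define
$$
W_n(\zeta)=\big[(\zeta\omega^j)^i\big]_{0\le j<n,\ 0\le i<d},\qquad \Omega=\operatorname{diag}(1,\omega,\dots,\omega^{d-1}).
$$
Over $\mathbb C$ we take $\omega=e^{2\pi\sqrt{-1}/d}$ and draw $\zeta_0,\zeta_1,\dots$ independently and uniformly from the unit circle. Then $W_n(\zeta)x$ is a window of $n$ consecutive Fourier coefficients at a random offset. Over $\mathbb F_q$ we draw the $\zeta_t$ uniformly from the nonzero elements.

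Put $K=2k$, $n_0=(2r+1)K$ and $n_1=\lceil m/2\rceil$. The anchor is $W_{n_0+K-1}(\zeta_0)$ and the probe is $W_{n_1+K-1}(\zeta_t)$. Together they have $(4r+6)k-2+\lceil m/2\rceil$ rows, which is at most $m$ when $m\ge20rk$.

Multiplying $x$ by $\Omega$ shifts its window by one position. Hence, for every polynomial $p$ of degree less than $K$,
$$
W_n(\zeta)\,p(\Omega)x\quad\text{can be computed from}\quad W_{n+K-1}(\zeta)x. \tag{1}
$$

**Definition 2.** *A list $z_1,\dots,z_n$ is free if the $nK$ vectors $\Omega^jz_a$, for $0\le j<K$ and $1\le a\le n$, are linearly independent.*

In Algorithm 1, $\mathcal Z$ is an affine space of candidates for the dictionary, and $Z_a$ is the $a$th column of $Z$.

> **Algorithm 1: Exact decoding**
>
> Start with an empty dictionary and $\mathcal Z=\mathbb F^{d\times2r}$. At time $t$, let the dictionary be $z_1,\dots,z_n$.
>
> 1. Using (1), compute $W_{n_0}(\zeta_0)\Omega^jz$ for $j<K$ and $z$ in the list $z_1,\dots,z_n,x_t$. If these vectors are independent, append $x_t$ to the dictionary, output $\bot$ and end the round.
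> 2. Otherwise a linear dependence gives polynomials $p,p_1,\dots,p_n$ of degree less than $K$, not all zero, with $W_{n_0}(\zeta_0)\big(p(\Omega)x_t-\sum_ap_a(\Omega)z_a\big)=0$. Define $\phi(Z)=\sum_{a\le n}p_a(\Omega)Z_a$.
> 3. Compute $b=W_{n_1}(\zeta_t)p(\Omega)x_t$ from the probe. Let $\mathcal Z'=\{Z\in\mathcal Z:W_{n_1}(\zeta_t)\phi(Z)=b\}$.
> 4. If $\phi$ is not constant on $\mathcal Z'$, set $\mathcal Z\leftarrow\mathcal Z'$ and output $\bot$.
> 5. Otherwise let $v$ be its value. Set $\hat x_t(i)=v(i)/p(\omega^i)$ wherever $p(\omega^i)\ne0$. Solve the probe equations for the remaining coordinates, and output $\hat x_t$.

**Noisy data.** Let the stream be real, of length $T$ and noise level $\sigma$, and let $\delta$ be the allowed failure probability. For a sufficiently large $C_1$, set
$$
\Lambda=\ln\frac{5dT}{\sigma\delta},\quad R=\lceil4r\Lambda\rceil,\quad J=\lceil C_1\Lambda\rceil,\quad m_1=\lceil C_1R\Lambda\rceil,\quad s=\lceil C_1kR\Lambda\rceil .
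$$
The anchor consists of the following independent matrices.

- The matrices $N_j=G_jQ_j$ for $j=1,\dots,J$. Here $Q_j$ is diagonal, with independent entries equal to $\sqrt{8k}$ with probability $1/(8k)$ and to zero otherwise. The matrix $G_j$ is $m_1\times d$ with independent $\mathcal N(0,1/m_1)$ entries.
- A CountSketch matrix $S$ with $O(s\Lambda)$ rows. We use its standard guarantee [3], [10]: for each fixed $z$, with probability at least $1-\delta/(4T)$, a polynomial-time procedure maps $Sz$ to a vector $f$ with
$$
\|z-f\|\le2\operatorname{dist}(z,\Sigma_s). \tag{2}
$$

The anchor has $O(rk\Lambda^3)$ rows. The probe $B_t$ has $\lfloor m/2\rfloor$ orthonormal rows and is Haar distributed. Put $\alpha=\lfloor m/2\rfloor/d$ and $\tau=42\sigma$.

> **Algorithm 2: Stable decoding**
>
> Start with an empty dictionary, $\hat D=0\in\mathbb R^{d\times R}$ and $H=I_R$. At time $t$, let $D_t$ be the matrix of dictionary samples.
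>
> 1. For each $j$, compute $\kappa_j=\min_c\big\{\|N_jx_t-N_jD_tc\|^2/\sigma^2+\|c\|^2\big\}$. If every $\kappa_j>49$, append $x_t$ to the dictionary, output $\bot$ and end the round.
> 2. Otherwise let $c_t$ be the minimizer for the first $j$ with $\kappa_j\le49$. Compute $f_t$ from $Sx_t-SD_tc_t$ as in (2). Pad $c_t$ with zeros to length $R$.
> 3. Let $b=B_tx_t-B_t(\hat Dc_t+f_t)$. If $\|b\|\le8\sqrt\alpha\,\tau$, output $\hat x_t=\hat Dc_t+f_t$.
> 4. Otherwise output $\bot$, put $w=c_t^\top H^{-1}c_t$, and update
> $$\hat D\leftarrow\hat D+\frac{B_t^\top b\,c_t^\top H^{-1}}{w},\qquad H\leftarrow H+\frac{\alpha\,c_tc_t^\top}{4w}.$$

Either algorithm stops if its dictionary overflows or a step is undefined. This does not happen on the success events below.

### C. Performance Guarantees

**Theorem 1** (exact recovery)**.** *Let $20rk\le m\le d$, and fix any $(r,k)$-stream in $\mathbb C^d$. With probability one, Algorithm 1 misses at most $6dr/m$ samples and outputs $\hat x_t=x_t$ at all other times. It uses $\operatorname{poly}(d)$ field operations per sample and stores $O(dr)$ field elements between samples.*

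*Over $\mathbb F_q$ with $q>d$, the same holds for the first $T$ samples with probability at least $1-2Td^2/(q-1)$.*

For a real stream, each complex measurement counts as two real ones. Theorem 1 assumes exact arithmetic. The next theorem allows perturbations.

**Theorem 2** (stable recovery)**.** *Let $\sigma,\delta\in(0,1)$ and $Crk\Lambda^3\le m\le d$. Fix $x_1,\dots,x_T\in\mathbb R^d$ such that, for some subspace $\mathcal U$ of dimension at most $r$,*
$$
\|x_t\|\le1,\qquad\operatorname{dist}(x_t,\mathcal U+\Sigma_k)\le\sigma\qquad\text{for all }t.
$$
*With probability at least $1-\delta$, Algorithm 2 misses at most $Cdr\Lambda^2/m$ samples and satisfies $\|\hat x_t-x_t\|\le500\sigma$ at all other times. It uses $\operatorname{poly}(d)$ arithmetic operations per sample and stores $O(dr\Lambda)$ numbers between samples.*

For the lower bounds, a *failure* is a miss or a wrong output. Decoders may be randomized, and over $\mathbb R$ they are Borel measurable.

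**Theorem 3** (information limit)**.** *Let $\mathbb F=\mathbb R$ and $r+k<d$.*

*(a) If $m\ge r+k+1$ and the $A_t$ are independent standard Gaussian matrices, there is a decoder that, on every $(r,k)$-stream, almost surely gives no wrong output and misses at most*
$$\frac{r(d-r)}{m-r-k}$$
*samples. This decoder is not claimed to be efficient.*

*(b) If a scheme almost surely has finitely many failures on every $(r,k)$-stream, then $m\ge r+k+1$. If it almost surely has at most $M$ failures on every such stream, then*
$$M\ge\frac{r(d-m)}{m-r-k}.$$

The two bounds have ratio tending to one when $m/d\to0$. Part (b) also shows that the number of misses in Theorem 1 is optimal up to a constant when $m\le d/4$.

To explain the gap between $r+k$ and $rk$, we use the learning parity with noise (LPN) assumption over large fields. Let $q=q(r)$ be a prime with $\operatorname{poly}(r)$ bits, and let $0<\gamma<1$.

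**Assumption LPN$(q,\gamma)$.** *Let $T$ be polynomial in $r$. Draw $V\in\mathbb F_q^{r\times T}$ and $u\in\mathbb F_q^{1\times r}$ uniformly. Let the entries of $e\in\mathbb F_q^{1\times T}$ be independent, uniform with probability $r^{-\gamma}$ and zero otherwise. Then no polynomial-time algorithm distinguishes $(V,uV+e)$ from a uniform pair with non-negligible advantage.*

Jain, Lin and Sahai [11] use an assumption of this form for some $\gamma>0$. We know of no polynomial-time attack for any $\gamma<1$.

**Theorem 4** (computational limit over finite fields)**.** *Assume LPN$(q,\gamma)$. Let $d,k,T$ be efficiently computable and polynomially bounded in $r$, with $k/\log r\to\infty$. Suppose that*
$$m<\min\{d,\lfloor kr^\gamma/2\rfloor\}.$$
*For every scheme over $\mathbb F_q$ that samples its matrices and decodes in polynomial time, there is an $(r,k)$-stream on which the expected fraction of correct outputs among the first $T$ is at most $1/q$ plus a negligible function of $r$.*

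Thus, if the assumption holds for every $\gamma<1$, the factor $r$ in $20rk$ cannot be replaced by $r^{1-\varepsilon}$ over these fields.

Finally we return to the low-rank component. Say that a rank-$r$ matrix in $\mathbb R^{d\times T}$ has *coherence at most $\mu$* if orthonormal bases of its column and row spaces have squared row norms at most $\mu r/d$ and $\mu r/T$, respectively.

**Corollary 1.** *Let $X=L+E\in\mathbb R^{d\times T}$, where $L$ has rank $r$ and coherence at most $\mu$. Suppose the columns of $E$ are $k$-sparse, and at most a fraction $c_0/(\mu r)$ of each row and column of $E$ is nonzero. Let $20rk\le m\le d$ and $T\ge12\mu r^2d/m$. Then, almost surely, the columns of $L$ at the unmissed times span the column space of $L$. A polynomial-time batch computation on the outputs of Algorithm 1 finds these columns to any prescribed accuracy.*

## III. Proof

The proof has four parts. In (I) we bound the length of a free list and deduce Theorem 1 and Corollary 1. In (II) we replace dimensions by determinants to obtain Theorem 2. In (III) we prove Theorem 3 by following the dimension of the set of consistent subspaces. In (IV) we give the reduction from LPN.

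### (I) Exact recovery

The first lemma is the rank condenser of Forbes and Shpilka [9]. We include its short proof.

**Lemma 1.** *For every subspace $\mathcal V\subseteq\mathbb F^d$ and every $n$, we have $\dim W_n(\zeta)\mathcal V=\min\{n,\dim\mathcal V\}$ for all but at most $d^2$ values of $\zeta$.*

*Proof.* Let $h=\min\{n,\dim\mathcal V\}$. Choose $h$ vectors of $\mathcal V$ whose first nonzero entries equal one and occur at distinct positions $i_1,\dots,i_h$. Apply the first $h$ rows of $W_n(\zeta)$ to them. The determinant of the resulting matrix is a polynomial in $\zeta$ of degree less than $d^2$. Its coefficient of $\zeta^{i_1+\dots+i_h}$ is the Vandermonde determinant of $\omega^{i_1},\dots,\omega^{i_h}$, which is nonzero. □

The next lemma is the only place where the structure of the stream enters.

**Lemma 2.** *A free list of vectors from $\mathcal U+\Sigma_k$ has length at most $2r$.*

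*Proof.* Let the list be $z_a=\ell_a+e_a$ for $1\le a\le n$, with $\ell_a\in\mathcal U$ and $e_a\in\Sigma_k$. Since $\Omega$ is diagonal, it does not enlarge supports. All the vectors $\Omega^jz_a$ with $j<K$ therefore lie in
$$
\sum_{j<K}\Omega^j\mathcal U+\Big\{v:\operatorname{supp}v\subseteq\bigcup_a\operatorname{supp}e_a\Big\}.
$$
This space has dimension at most $rK+nk$. Freeness gives $nK\le rK+nk$, and $K=2k$ gives $n\le2r$. □

*Proof of Theorem 1.* Consider the ideal procedure that sees $x_t$ and appends it whenever the list remains free. Its dictionary depends only on the stream and has at most $2r$ members. Let $D\in\mathbb F^{d\times2r}$ be its final dictionary, padded with zero columns.

*The anchor.* At time $t$, consider the vectors $\Omega^jz$, where $j<K$ and $z$ is either $x_t$ or a member of the current ideal dictionary. They span a fixed space of dimension at most $n_0$. By Lemma 1, $W_{n_0}(\zeta_0)$ is injective on this space except for at most $d^2$ values of $\zeta_0$.

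Suppose this injectivity holds at every time. By induction, the algorithm maintains the ideal dictionary, and the relation found in step 2 is a true identity:
$$
p(\Omega)x_t=\sum_ap_a(\Omega)z_a=\phi(D). \tag{3}
$$
Moreover $p\ne0$, because the dictionary is free.

*Correctness.* By (3), $D$ satisfies every equation imposed in step 3. So $D$ always belongs to $\mathcal Z$ and $\mathcal Z'$, and in step 5 we have $v=p(\Omega)x_t$. The polynomial $p$ vanishes at fewer than $K$ of the points $\omega^i$. The corresponding columns of the probe are nonzero multiples of distinct Vandermonde columns of length at least $K$, so they are independent. Thus $\hat x_t=x_t$.

*The number of misses.* Let $\mathcal Z_0$ be the linear space parallel to $\mathcal Z$ at time $t$, and put $\mathcal V=\phi(\mathcal Z_0)$. This space is determined before $\zeta_t$ is drawn. Except for at most $d^2$ values of $\zeta_t$, Lemma 1 gives one of two outcomes.

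- If $\dim\mathcal V\le n_1$, then $W_{n_1}(\zeta_t)$ is injective on $\mathcal V$. Hence $\phi$ is constant on $\mathcal Z'$ and the sample is decoded.
- If $\dim\mathcal V>n_1$, then $\dim\mathcal Z'=\dim\mathcal Z-n_1$.

Step 4 therefore produces at most $2rd/n_1$ misses, and step 1 produces at most $2r$. The total is at most $4rd/m+2r\le6rd/m$.

Over $\mathbb C$ we have excluded countably many null events. Over $\mathbb F_q$ we have excluded $2T$ events, each of probability at most $d^2/(q-1)$.

*Cost.* The dictionary anchors occupy $O(rm)$ field elements. To describe $\mathcal Z$, store $\zeta_t$, $b$ and the $p_a$ at each miss in step 4. This is $O(m)$ elements per miss, and so $O(dr)$ in total. Every step is linear algebra in dimension $O(dr)$. □

*Proof of Corollary 1.* Replace the missed samples by zero. The result is $L'+E'$, where $L'$ and $E'$ are $L$ and $E$ with those columns zeroed. Write the reduced singular value decomposition as $L=P\Sigma Q^\top$, and let $Q'$ be $Q$ with the missed rows zeroed. Then
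$$
Q'^\top Q'\succeq\Big(1-\frac{6dr}{m}\cdot\frac{\mu r}{T}\Big)I\succeq\frac12I .
$$
So $L'=P\Sigma Q'^\top$ has the same column space as $L$ and has coherence at most $2\mu$.

Theorem 1 of [19] recovers a rank-$r$ matrix of coherence at most $\mu'$ to any accuracy in polynomial time, provided the corrupted fraction of each row and column is at most a small absolute constant divided by $\mu'r$. For small enough $c_0$, it applies to $L'+E'$. □

### (II) Stable recovery

Fix decompositions $x_t=\ell_t+e_t+\nu_t$ with $\ell_t\in\mathcal U$, $e_t\in\Sigma_k$ and $\|\nu_t\|\le\sigma$. For large $C$ the anchor has at most $m/2$ rows, so the scheme uses at most $m$ measurements.

**Lemma 3.** *With probability at least $1-\delta/4$, the rule in step 1 of Algorithm 2 selects at most $R$ samples.*

*Proof.* Call $t$ *clean for $j$* if
$$Q_je_t=0,\qquad\|N_j\nu_t\|\le4\sigma,\qquad\|N_jx_t\|\le4.$$
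We have $\mathbb E\|N_jv\|^2=\|v\|^2$ for fixed $v$. By a union bound and Markov's inequality, $t$ is clean for $j$ with probability at least $1-\frac18-\frac1{16}-\frac1{16}=\frac34$. These events are independent over $j$. By Hoeffding's inequality, every $t$ is clean for at least $J/2$ indices, except with probability $Te^{-J/8}\le\delta/4$.

Assume this event, and suppose $n$ samples are selected. By averaging, there is a $j$ for which $n'\ge n/2$ of them are clean. Let $Y$ have the columns $N_jx_t/\sigma$ for these $n'$ samples, in order of arrival.

For any matrix $Y_0$ and vector $y$,
$$
\frac{\det(I+Y_0Y_0^\top+yy^\top)}{\det(I+Y_0Y_0^\top)}=1+y^\top(I+Y_0Y_0^\top)^{-1}y=1+\min_c\{\|y-Y_0c\|^2+\|c\|^2\}.
$$
Deleting columns of $Y_0$ can only increase this minimum. The selection rule therefore gives $\det(I+YY^\top)\ge50^{n'}$.

On the other hand, $Y$ is a matrix of rank at most $r$ plus a matrix whose columns have norm at most $4$. Its singular values $\lambda_1\ge\lambda_2\ge\dots$ thus satisfy $\sum_{i>r}\lambda_i^2\le16n'$. By the arithmetic-geometric mean inequality, $\prod_{i>r}(1+\lambda_i^2)\le17^{n'}$. Also $\lambda_1^2\le\|Y\|_F^2\le16T/\sigma^2$. Hence
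$$
50^{n'}\le17^{n'}(17T/\sigma^2)^r .
$$
Since $50/17>e$, we obtain $n'\le2r\Lambda$ and $n\le4r\Lambda\le R$. □

The dictionary depends on the $N_j$, so we need the next estimate uniformly over all possible dictionaries.

**Lemma 4.** *With probability at least $1-\delta/4$, every $j$ and every $z$ in the span of at most $R+1$ samples satisfy*
$$\operatorname{dist}(z,\Sigma_s)\le3\|N_jz\|.$$

*Proof.* There are at most $T^{R+1}$ such spans. Within one span, the set $\{i:|z(i)|>1\}$ is determined by the position of $z$ relative to the $2d$ hyperplanes $z(i)=\pm1$. Their arrangement has at most $\sum_{h\le R+1}2^h\binom{2d}{h}\le(5d)^{R+1}$ faces. By rescaling $z$, all the level sets
$$I_u(z)=\{i:z(i)^2>u\},\qquad u>0,$$
belong to one fixed family of at most $(5dT)^{R+1}$ sets.

Let $P_j$ be the support of the diagonal of $Q_j$. For a fixed set $I$ with $|I|>s$, Chernoff's inequality gives $|I\cap P_j|\ge|I|/(16k)$, except with probability $e^{-s/(64k)}$. If this holds for every such set in the family, then
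$$
\operatorname{dist}(z,\Sigma_s)^2=\int_0^\infty(|I_u(z)|-s)_+\,du\le16k\int_0^\infty|I_u(z)\cap P_j|\,du=2\|Q_jz\|^2 .
$$

Next condition on $Q_j$. On a fixed subspace of dimension at most $R+1\le m_1/16$, we have $\|G_jv\|\ge\|v\|/2$ for all $v$, except with probability $e^{-m_1/32}$ [7]. Apply this to the image under $Q_j$ of each span.

The two estimates give the claim, since $2\sqrt2<3$. The total failure probability is at most
$$J(5dT)^{R+1}e^{-s/(64k)}+JT^{R+1}e^{-m_1/32},$$
which is at most $\delta/4$ for large $C_1$. □

*Proof of Theorem 2.* Condition on matrices $N_j$ satisfying Lemmas 3 and 4. They determine the selected samples and all the $c_t$. Let $D\in\mathbb R^{d\times R}$ be the final dictionary, padded with zeros. At each time that reaches step 2,
$$\|c_t\|\le7,\qquad\operatorname{dist}(x_t-Dc_t,\Sigma_s)\le21\sigma .$$
The vectors $x_t-Dc_t$ do not depend on $S$. By (2), except with probability $\delta/4$, all the vectors
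$$\xi_t=x_t-Dc_t-f_t$$
have norm at most $\tau$.

At time $t$, write $\Delta=D-\hat D$ and $a=\Delta c_t$. Then $x_t-\hat Dc_t-f_t=a+\xi_t$ and $b=B_t(a+\xi_t)$. The vectors $a$ and $\xi_t$ are determined before $B_t$ is drawn. For a fixed vector $v$, the inequalities
$$
\tfrac\alpha2\|v\|^2\le\|B_tv\|^2\le2\alpha\|v\|^2 \tag{4}
$$
fail with probability exponentially small in $m$ [6]. So, except with probability $\delta/4$, they hold for $v=a$, $\xi_t$ and $a+\xi_t$ at all times. Assume all these events.

*Accuracy.* If step 3 outputs an estimate, (4) gives $\|\hat x_t-x_t\|\le8\sqrt2\,\tau<500\sigma$.

*A decreasing potential.* If step 4 is reached, (4) gives $\|a+\xi_t\|>5\tau$. Hence
$$\|a\|>4\tau\ge4\|\xi_t\|. \tag{5}$$
In particular $c_t\ne0$ and $w>0$. Put $\Pi=B_t^\top B_t$ and $\Phi=\operatorname{tr}(\Delta H\Delta^\top)$. By (4) and (5),
$$
\eta:=\|\Pi a\|^2-\|\Pi\xi_t\|^2\ge\tfrac38\alpha\|a\|^2 .
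$$
The update replaces $\Delta$ by $\Delta'=\Delta-\Pi(a+\xi_t)c_t^\top H^{-1}/w$. Expanding gives
$$
\operatorname{tr}(\Delta'H\Delta'^\top)=\Phi-\frac{\eta}{w},\qquad\|\Delta'c_t\|^2=\|(I-\Pi)a-\Pi\xi_t\|^2=\|a\|^2-\eta .
$$
After $H$ is updated as well, the potential is
$$
\Phi-\frac\eta w+\frac{\alpha}{4w}\big(\|a\|^2-\eta\big)\le\Phi .
$$
Initially $\Phi=\|D\|_F^2\le R$, so $\Phi\le R$ throughout.

*The number of misses.* At each update, $16\tau^2<\|\Delta c_t\|^2\le\Phi w\le Rw$. The trace of $H$ therefore grows by at most
$$\frac{\alpha\|c_t\|^2}{4w}\le\frac{49R}{64\tau^2}\le\frac{R}{\sigma^2}.$$
Its determinant is multiplied by exactly $1+\alpha/4$. After $M\le T$ updates,
$$
(1+\alpha/4)^M=\det H\le\Big(\frac{\operatorname{tr}H}{R}\Big)^R\le(1+T/\sigma^2)^R .
$$
Since $\ln(1+\alpha/4)\ge\alpha/5$, this gives $M\le10R\Lambda/\alpha$. Including the selected samples, there are at most $R+10R\Lambda/\alpha=O(dr\Lambda^2/m)$ misses.

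*Cost.* The decoder stores $\hat D$, $H$ and at most $R$ anchors, which is $O(dR)$ numbers. Each round consists of $J$ ridge regressions, one CountSketch decoding and matrix arithmetic. □

### (III) The information limit

We use standard facts about semialgebraic dimension [26, Ch. 4], with $\dim\emptyset=-\infty$. The dimension of a finite union is the largest of the dimensions. For a semialgebraic map, the set $Y_j$ of points whose fiber has dimension $j\ge0$ is semialgebraic, and its preimage has dimension $\dim Y_j+j$. In particular, taking an image does not increase dimension.

**Lemma 5.** *Let $\mathcal I$ and $\psi:\mathcal I\to\mathbb R^d\setminus\{0\}$ be semialgebraic. For almost every $A\in\mathbb R^{m\times d}$,*
$$\dim\{v\in\mathcal I:A\psi(v)=0\}\le\dim\mathcal I-m .$$
*In particular, this set is empty if $\dim\mathcal I<m$.*

*Proof.* The set of pairs $(v,A)$ with $A\psi(v)=0$ has dimension $\dim\mathcal I+m(d-1)$. Project it to $A$. For each integer $j\ge0$ with $j>\dim\mathcal I-m$, the matrices whose fiber has dimension $j$ form a set of dimension less than $md$. This set is null. □

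*Proof of Theorem 3(a).* Put $n=r+k$ and $g=m-n\ge1$. Let $\Theta_0$ be the set of $r$-dimensional subspaces, identified with their orthogonal projectors. Define
$$
\Theta_t=\{\mathcal W\in\Theta_{t-1}:y_t\in A_t(\mathcal W+\Sigma_k)\},\qquad h_t=\dim\Theta_t .
$$
These sets are semialgebraic, and they contain every $r$-dimensional subspace that contains $\mathcal U$. So $r(d-r)=h_0\ge h_1\ge\dots\ge0$.

Before seeing $A_t$, the decoder forms
$$
\mathcal I_t=\{(\mathcal W,x):\mathcal W\in\Theta_{t-1},\ x\in\mathcal W+\Sigma_k\},
$$
$$
\mathcal C_t=\big\{x:\dim\{\mathcal W:(\mathcal W,x)\in\mathcal I_t\}>h_{t-1}-g\big\}.
$$
Thus $\mathcal C_t$ contains the vectors explained by a large family of the remaining subspaces. Since $\dim\mathcal I_t\le h_{t-1}+n$, we have
$$\dim\mathcal C_t\le(h_{t-1}+n)-(h_{t-1}-g+1)=m-1.$$
The decoder outputs the point $x\in\mathcal C_t$ with $A_tx=y_t$ if there is exactly one. Otherwise it outputs $\bot$.

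Condition on the past, and apply Lemma 5 to $\mathcal C_t\setminus\{x_t\}$ with $\psi(x)=x-x_t$. Almost surely no point of this set matches $y_t$. So the output is $x_t$ if $x_t\in\mathcal C_t$, and $\bot$ otherwise.

Suppose that $x_t\notin\mathcal C_t$. A subspace in $\Theta_t$ explains either $x_t$ itself or some $x\ne x_t$ with $A_tx=y_t$. Subspaces of the first kind form a set of dimension at most $h_{t-1}-g$, by the definition of $\mathcal C_t$. For the second kind, apply Lemma 5 to $\{(\mathcal W,x)\in\mathcal I_t:x\ne x_t\}$ with $\psi=x-x_t$. Almost surely they too form a set of dimension at most $h_{t-1}+n-m=h_{t-1}-g$.

Every miss therefore lowers $h_t$ by at least $g$, and there are at most $r(d-r)/g$ misses. □

For part (b) we use the following fact. If a polynomial map between Euclidean spaces is injective on a set of positive measure, then its Jacobian has full column rank somewhere. Otherwise, outside a null set, the constant rank theorem makes the map locally a projection with fibers of positive dimension. By Fubini's theorem, a measurable set meeting each fiber at most once is then null.

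*Proof of Theorem 3(b).* Again let $n=r+k$. Draw $Z\in\mathbb R^{(d-n)\times r}$, $a_t\in\mathbb R^k$ and $b_t\in\mathbb R^r$ with independent standard Gaussian entries, and put
$$x_t=(a_t,\ b_t,\ Zb_t).$$
This is an $(r,k)$-stream, with the first $k$ coordinates as errors. It lies in the $n$-dimensional space $\mathcal V_Z=\{(a,b,Zb)\}$.

Condition on $Z$, the scheme's randomness and the earlier samples. If $A_t$ is not injective on $\mathcal V_Z$, the fact above shows that time $t$ is almost surely a failure. There are almost surely only finitely many failures. Hence, for some $t_0$, the event
$$\mathcal E=\{A_t\text{ is injective on }\mathcal V_Z\text{ for all }t>t_0\}$$
has positive probability. This event depends only on $Z$ and the matrices.

Now replace the first $t_0$ samples by zero. For some $N$, with positive probability, $\mathcal E$ holds and at least $r$ of the next $N$ samples are decoded correctly. If there are almost surely at most $M$ failures, we may take $N=M+r$. Fix a set $I$ of $r$ of these times, and a value of the scheme's randomness, such that with positive probability $\mathcal E$ holds and all samples in $I$ are decoded correctly.

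Restrict further to the probability-one event that the $b_t$, $t\in I$, are linearly independent. On the resulting set, the measurements determine the samples in $I$, and these determine $Z$. By $\mathcal E$, the measurements then determine all $N$ pairs $(a_t,b_t)$. So the polynomial map from $Z$ and these pairs to the $Nm$ measurements is injective on a set of positive measure. It follows that
$$Nm\ge r(d-n)+Nn .$$
Since $d>n$, this forces $m>n$. Taking $N=M+r$ gives $M\ge r(d-m)/(m-n)$. □

### (IV) The computational limit

It is known that LPN makes certain low-rank plus sparse matrices look uniform; see, for example, [25]. We apply this to the coordinates on which the errors concentrate.

*Proof of Theorem 4.* Let $n=\min\{d,\lfloor kr^\gamma/2\rfloor\}$, so that $n>m$. Take $X=UV+E$, with $U\in\mathbb F_q^{d\times r}$ and $V\in\mathbb F_q^{r\times T}$ uniform. Let $E$ have independent LPN noise in its first $n$ rows and be zero elsewhere. Each column of $E$ has at most $k/2$ nonzero entries in expectation. By Chernoff's inequality, $X$ is an $(r,k)$-stream except with probability $Te^{-k/6}$, which is negligible.

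Let $X'$ be obtained by replacing the first $n$ rows with independent uniform rows. Make these replacements one at a time. Distinguishing two consecutive hybrids solves an LPN instance, because all the other rows can be sampled given $V$. Hence $X$ and $X'$ are computationally indistinguishable.

Run the scheme on $X'$. Condition on its randomness, the earlier samples and the last $d-n$ coordinates of the current sample. That sample is uniform on $q^n$ vectors, while its measurements take at most $q^m$ values. The output is thus correct with probability at most $q^{m-n}\le1/q$.

Running the scheme and checking its output at a uniformly random time is a polynomial-time test. The expected fraction of correct outputs on $X$ is therefore at most $1/q$ plus a negligible term. Conditioning on $X$ being an $(r,k)$-stream and averaging gives the required stream. □

## IV. Comparison

This work contains no simulations. Table I compares the proved guarantees. Theorems 1 and 2 compress only when $rk$ is below $d$, up to the stated factors. Apart from logarithms, this is the error budget $k\lesssim d/r$ that uncompressed RPCA with adversarial error locations tolerates at the best possible coherence [19].

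TABLE I: Measurements and assumptions. The last three rows recover the samples $\ell_t+e_t$.

| Method | Measurements per sample | Operation | Further conditions on the data | Missed samples |
|---|---|---|---|---|
| Compressive PCP [27] | $O((k+dr/T)\log^2d)$ on average, for $T\le d$ | batch, mixes all samples | incoherence, random supports and signs | none |
| Subspace tracking [17] | $d$ | online | incoherence, random coefficients, few errors per row, initialization | not applicable |
| Theorem 1 | $m\ge20rk$ | online, polynomial time, exact arithmetic | none | $6dr/m$ |
| Theorem 2 | $m\ge Crk\Lambda^3$ | online, polynomial time | bounded samples and noise | $O(dr\Lambda^2/m)$ |
| Theorem 3 | $m\ge r+k+1$ | online, unlimited computation | none | $r(d-r)/(m-r-k)$ |

## V. Conclusion

Any low-rank plus sparse stream fixed in advance can be compressed sample by sample and decoded online, provided the decoder may flag a bounded number of samples. The information threshold is $r+k+1$ real measurements per sample. Polynomial time is attained with $O(rk)$ measurements, and stability on bounded streams costs polylogarithmic factors. Over large finite fields, the product $rk$ is nearly optimal under low-noise LPN. Whether the order structure of the reals permits substantially fewer measurements in polynomial time remains open.

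## References

[1] K. Bringmann, P. Kolev, and D. P. Woodruff. Approximation algorithms for $\ell_0$-low rank approximation. In *NIPS*, 2017.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 58(3), 2011.

[3] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[5] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX*, 2016.

[6] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1), 2003.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[8] J. Feng, H. Xu, and S. Yan. Online robust PCA via stochastic optimization. In *NIPS*, 2013.

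[9] M. A. Forbes and A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. In *STOC*, 2012.

[10] A. Gilbert and P. Indyk. Sparse recovery using sparse matrices. *Proceedings of the IEEE*, 98(6), 2010.

[11] A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. In *STOC*, 2021.

[12] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Matrix completion in almost-verification time. In *FOCS*, 2023.

[13] A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. In *NIPS*, 2013.

[14] L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: a framework for self-aware learning. In *ICML*, 2008.

[15] Z.-P. Liang. Spatiotemporal imaging with partially separable functions. In *ISBI*, 2007.

[16] B. Lois, N. Vaswani, and C. Qiu. Performance guarantees for undersampled recursive sparse recovery in large but structured noise. In *GlobalSIP*, 2013.

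[17] P. Narayanamurthy and N. Vaswani. Nearly optimal robust subspace tracking. In *ICML*, 2018.

[18] S. Nayer and N. Vaswani. Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. *IEEE Transactions on Information Theory*, 69(2), 2023.

[19] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. In *NIPS*, 2014.

[20] P. Pan, J. Feng, L. Chen, and Y. Yang. Online compressed robust PCA. In *IJCNN*, 2017.

[21] R. Pellikaan. On decoding by error location and dependent sets of error positions. *Discrete Mathematics*, 106/107, 1992.

[22] D. L. Pimentel-Alarcón, N. Boston, and R. D. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE Journal of Selected Topics in Signal Processing*, 10(4), 2016.

[23] J. Tachella, D. Chen, and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *Journal of Machine Learning Research*, 24, 2023.

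[24] J. Tanner and S. Vary. Compressed sensing of low-rank plus sparse matrices. *Applied and Computational Harmonic Analysis*, 64, 2023.

[25] V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography. arXiv preprint, 2025.

[26] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[27] J. Wright, A. Ganesh, K. Min, and Y. Ma. Compressive principal component pursuit. *Information and Inference*, 2(1), 2013.
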